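# Adaptive Data Analysis with Standing Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistic on a live dashboard is requested once and then refreshed whenever the dataset grows. We ask how closely $k$ adaptively chosen *standing queries* can follow a dataset growing to size $n$ before the analyst can overfit. For statistical queries reported to within $\tau$ records, there is an all-or-nothing transition. The least tolerance compatible with a small constant error is $\Theta(\sqrt{k/\log(n/k)})$, which decreases with the horizon. A polylogarithmic factor above this threshold, the ordinary binary tree mechanism already has error $\tilde O(\sqrt{k/n})$. This is optimal up to logarithmic factors for $\tau\ll\sqrt n$, whereas existing transfer theorems give only $\sqrt k/\tau$. The proof rests on a new transfer theorem in which a constant privacy parameter yields vanishing error. Low-sensitivity queries have no such transition: their optimal error is $\Theta(\min\{1,\sqrt{k/\tau}\})$.

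## 1 Introduction

An analyst who chooses queries after seeing earlier answers can overfit a dataset. The standard protection is differential privacy (DP), together with a *transfer theorem* that turns privacy and accuracy on the sample into accuracy on the population [1–3]. For statistical queries on static data, the optimal sample size is now known up to logarithmic factors [4]. Marchant and Rubinstein [5] extended the transfer approach to growing data, where each response must be close to the query's value on the current snapshot.

In these models a query is answered once. On growing data, queries often remain open, as on dashboards and leaderboards. Their precision determines their resolution in time. If running totals are correct to within $\tau$ records, a reader can recover the average over any $\tau^2$ consecutive arrivals to within the order of its sampling error. If the totals are exact, subtracting consecutive reports exposes individual records. How precise can the reports be without spoiling the data for later queries?

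For one-time queries, precision is cheap. Rounding to the nearest record gives error $O(\sqrt{k\log n/n})$ by a description length argument [6]. For standing queries, one can combine a private continual counter [7, 8] with the transfer theorem of [5]. This gives error about $\sqrt k/\tau$, which suggests a gradual trade-off that reaches $\sqrt{k/n}$ only at $\tau\approx\sqrt n$.

We show that for statistical queries the trade-off is abrupt. Below a tolerance of order $\sqrt{k/\log(n/k)}$, every mechanism can be forced into error $1/4$, and this threshold is tight up to a constant factor. At tolerance $O(\sqrt k\log^2n)$, the error has already fallen to $\tilde O(\sqrt{k/n})$, as if each query had been answered only once. Low-sensitivity queries do have a gradual trade-off, which we determine up to constants.

The main idea is that a statistical query cannot exploit the order of arrival. A continual counter reveals a great deal about the ordered sample, but we prove that it reveals only $\tilde O(k)$ nats about the unordered one. When two equal blocks of data are merged, a suitable measure of what is known about their union is roughly the *average* of the measures for the two blocks. This is an analogue of Stam's inequality [9, 10]. Privacy serves only to keep posterior densities bounded, so the privacy parameter does not appear as an additive error.

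## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $X_J=(X_i)_{i\in J}$. Logarithms are natural, and $\mathrm H$ and $\mathrm I$ denote entropy and mutual information. The letters $C,c$ denote positive absolute constants that may change between occurrences. The horizon $n\ge4$ is a power of two, and $L=1+\log_2n$.

A *dyadic interval* is a set $\{(a-1)2^\ell+1,\dots,a2^\ell\}\subseteq[n]$. These intervals form a binary tree with $L$ levels. We write $\mathcal D(t)$ for the partition of $[t]$ into maximal dyadic intervals. It has at most $L$ members.

### 2.1 Formulating Adaptive Analysis with Standing Queries

We use the setting of [5], except that queries stay open.

**Dataset.** Points $X_1,\dots,X_n$ are drawn independently from an unknown distribution $P$ on a finite domain, and $X_t$ arrives in round $t$. The analysis starts in round $n_0$. Sections 3 and 4 allow any $n_0$. Section 5 takes $n_0=n/2$.

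**Interaction.** Each round $t=n_0,\dots,n$ proceeds as follows.

1. The mechanism, holding $X_{[t]}$, releases a response $R_{j,t}$ to every query $q_j$ submitted so far.
2. The analyst may submit new queries one at a time, receiving a response to each before choosing the next.

At most $k$ queries are submitted, where $2\le k\le n$. We write $s_j$ for the round in which $q_j$ is submitted. Both $q_j$ and $s_j$ may depend on $P$ and on all earlier responses.

**Transcript.** Our mechanisms compute their responses from intermediate *messages*. The transcript $\Pi$ is the sequence of messages, and the analyst may see all of it. In upper bounds we fix the analyst's random coins, so the transcript determines the queries.

### 2.2 Query Classes

**Statistical queries** are given by a function $q$ from the domain to $[0,1]$, with $q(x_{[t]})=\frac1t\sum_{i\le t}q(x_i)$.

**Low-sensitivity queries** map snapshots to $[0,1]$ so that the total $t\,q(x_{[t]})$ changes by at most $1$ when one point is replaced or appended. The replacement condition is the case $\Delta_t=1/t$ of [5]. The condition on appending prevents a standing query from being an unrelated query in every round. Statistical queries satisfy both conditions.

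In either class, the population value is $q(P^t)=\mathbb E_{X\sim P^t}\,q(X)$. For statistical queries we abbreviate it to $q(P)$.

### 2.3 Generalization and Stability

**Definition 2.1** (after [5]). A mechanism is $(\{\alpha_t\},\beta)$-*snapshot accurate* if, for every $P$ and every analyst, with probability at least $1-\beta$,
$$|R_{j,t}-q_j(X_{[t]})|\le\alpha_t\qquad\text{for all }j\text{ and all }t\ge s_j.$$
It is $(\{\alpha_t\},\beta)$-*distributionally accurate* if the same holds with $q_j(P^t)$ in place of $q_j(X_{[t]})$.

**Definition 2.2.** A mechanism has *tolerance* $\tau$ if it is $(\{\tau/t\},0.01)$-snapshot accurate. For $n_0=n/2$, let $\alpha_{\rm stat}(k,\tau)$ be the infimum of those $\alpha$ such that, on every finite domain, some mechanism with tolerance $\tau$ is $(\alpha,0.01)$-distributionally accurate for $k$ standing statistical queries. Define $\alpha_{\rm ls}(k,\tau)$ likewise for low-sensitivity queries.

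**Definition 2.3** ([11]). An interaction is *$\rho$-zCDP* if, for every analyst, every $\gamma>1$ and every two datasets differing in one point, the Rényi divergence of order $\gamma$ between the two transcript distributions is at most $\gamma\rho$.

## 3 Generalization Guarantees for Merging Interactions

Our transfer theorem applies to mechanisms that gradually forget the order of their data. Proofs for this section are in Appendix A.

**Definition 3.1.** An interaction is *$b$-merging* if its transcript consists of a bounded number of messages with the following properties.

1. Each message in round $t$ has a *source* $J\in\mathcal D(t)$. It is produced by passing the multiset $\{X_i:i\in J\}$ through a channel, using fresh randomness. Earlier messages determine the source, the channel and when the round ends.
2. On every run, the capacities of the channels applied to any one interval sum to at most $b$ nats.

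Here the capacity of a channel is the largest possible mutual information between its input and output. There are up to $n$ sources, so the whole transcript can carry far more than $b$ nats.

For the rest of this section, fix an interaction that is $b$-merging and $\rho$-zCDP with $\rho>0$. Put
$$K=\exp\big(3\rho+2\sqrt{\rho\log n}\big).$$

Let $J$ be a dyadic interval of size $m$, and let $Y^J=(Y_1,\dots,Y_m)$ list its points in an independent, uniformly random order. For an initial portion $\Pi'$ of the transcript and $x$ in the support of $P$, define
$$r_a(x)=\frac{\Pr(Y_{a+1}=x\mid Y_{[a]},\Pi')}{P(x)},\qquad \Phi_J(\Pi')=\sum_{a=0}^{m-1}\mathbb E\,(r_a-1)^2 .$$
In such expectations, densities are evaluated at an independent point $x\sim P$. Since Kullback–Leibler divergence is at most $\chi^2$-divergence, the chain rule gives
$$\mathrm I(Y^J;\Pi')\le\Phi_J(\Pi').\tag{1}$$

Let $\Pi_J^-$ be the transcript before round $\max J$, the round in which $J$ is completed. Let $\Pi_J^+$ be the transcript before the round in which the parent of $J$ is completed, with $\Pi^+_{[n]}=\Pi$. The first lemma says that merging averages the potential.

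**Lemma 3.2** (Merging). *If $J$ has halves $J_1$ and $J_2$, then*
$$\Phi_J(\Pi_J^-)\le\tfrac12\Phi_{J_1}(\Pi_{J_1}^+)+\tfrac12\Phi_{J_2}(\Pi_{J_2}^+)+2KL.$$

The second bounds its growth between merges.

**Lemma 3.3** (Querying). *For every dyadic interval $J$,*
$$\Phi_J(\Pi_J^+)\le\Phi_J(\Pi_J^-)+2K(b+1).$$

A singleton has $\Phi_J(\Pi_J^-)=0$, because its point has not yet arrived. Induction over the $L$ levels, followed by (1), gives the following bound.

**Corollary 3.4.** *For every dyadic interval $J$,*
$$\mathrm I(Y^J;\Pi_J^+)\le\Lambda:=2KL(b+L+1).$$

Thus information about the unordered sample accumulates once per level of the tree, however many nodes the level has. Applying this to the intervals that make up each snapshot gives our main guarantee.

**Theorem 3.5** (Merging transfer theorem). *Suppose the interaction is $b$-merging and $\rho$-zCDP, and the mechanism is $(\{\alpha_t\},\beta)$-snapshot accurate for $k\le n$ standing statistical queries. Then for every $\delta\in(0,1)$ it is $(\{\alpha_t'\},\beta+\delta)$-distributionally accurate, where*
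$$\alpha_t'=\alpha_t+CL^2\sqrt{\frac{K(b+L)}{\delta t}}.$$

We have $K=O(1)$ when $\rho=O(1/\log n)$, and $K=n^{o(1)}$ whenever $\rho=o(\log n)$. In particular, the error can be polynomially small at constant $\rho$, where the additive privacy term in [2, 3, 5] is a constant.

## 4 Application: Binary Tree Mechanism

We apply Theorem 3.5 to the Gaussian version of the counter of [7, 8]. Proofs are in Appendix B.

### 4.1 Generalization Guarantee

**Definition 4.1.** The *tree mechanism* with noise scale $\sigma\ge1$ responds to $q_j$ in round $t$ with $\frac1t\sum_{J\in\mathcal D(t)}Z_{j,J}$, clipped to $[0,1]$. The message
$$Z_{j,J}=\sum_{i\in J}q_j(X_i)+\mathcal N(0,\sigma^2)$$
is drawn when it is first needed and reused afterwards.

**Lemma 4.2.** *The resulting interaction is $kL$-merging and $\frac{kL}{2\sigma^2}$-zCDP. For every $\beta\in(0,1)$, the mechanism is $(\{\tau/t\},\beta)$-snapshot accurate with $\tau=\sigma\sqrt{2L\log(2kn/\beta)}$.*

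**Theorem 4.3.** *With $\sigma=L\sqrt k$, the tree mechanism has tolerance $CL^2\sqrt k$. For every $\beta\in(0,1)$, it is $(\{\alpha_t\},\beta)$-distributionally accurate for $k$ standing statistical queries, with*
$$\alpha_t=C\sqrt{\frac{kL^5}{\beta t}}.$$

### 4.2 Comparison with Alternative Guarantees

The table compares guarantees for $\sqrt k\le\tau\le\sqrt n$, omitting logarithmic factors.

| Method | Error at tolerance $\tau$ | Tolerance needed for error $\sqrt{k/n}$ |
|---|---|---|
| DP transfer [2, 3, 5] | $\sqrt k/\tau$ | $\sqrt n$ |
| Description length or mutual information [6, 12] | $\sqrt k/\tau$ | $\sqrt n$ |
| Theorem 4.3 | $\sqrt{k/n}$ | $\sqrt k$ |

The first row uses the privacy parameter in Lemma 4.2. The second charges each query for the roughly $n/\tau^2$ nats used to track its total (Lemma C.1). For example, at $k=\sqrt n$ and $\tau=\tilde O(n^{1/4})$, the first two rows give no polynomial decay, while Theorem 4.3 gives $\tilde O(n^{-1/4})$.

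## 5 Optimal Trade-offs between Tolerance and Error

We now consider arbitrary mechanisms, with $n_0=n/2$. Proofs are in Appendix C.

### 5.1 Statistical Queries

Put $\tau_*=\sqrt{k/\log(n/k)}$.

**Theorem 5.1.** *Let $2\le k\le n/\log^4n$ and $1\le\tau\le2^{-16}\sqrt n$.*

*(a) If $\tau\le c\tau_*$, then $\alpha_{\rm stat}(k,\tau)\ge1/4$.*

*(b) In all cases, $\alpha_{\rm stat}(k,\tau)\le C\big(\tau_*/\tau+1/\sqrt{\log(n/k)}\big)$.*

*(c) If $\tau\ge CL^2\sqrt k$, then $c\sqrt{k/n}\le\alpha_{\rm stat}(k,\tau)\le CL^{5/2}\sqrt{k/n}$.*

Part (a) runs a reconstruction attack [13, 14] on every short window of arrivals, reusing one set of queries for all windows. Part (b) uses a deterministic mechanism that releases $O(1+k/\tau^2)$ nats per point. Its analysis shows that constant overfitting requires order $\log(n/k)$ nats per point. The upper bound in (c) is Theorem 4.3. The lower bound is a variant of the known boosting attack [6, 15], made robust to arbitrary errors within the tolerance.

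Parts (a) and (b) locate the threshold.

**Corollary 5.2.** *Fix $\alpha\in(0,1/4)$, and let $n\to\infty$ with $k/\log n\to\infty$ and $k\le n/\log^4n$. The least tolerance at which $k$ standing statistical queries can be answered with distributional error $\alpha$ is $\Theta_\alpha\big(\sqrt{k/\log(n/k)}\big)$.*

### 5.2 Low-Sensitivity Queries

A low-sensitivity query can use the order of the data, and it can slowly change what it measures. The transition then disappears.

**Theorem 5.3.** *For $2\le k\le n$ and $1\le\tau\le2^{-16}\sqrt n$,*
$$\alpha_{\rm ls}(k,\tau)=\Theta\big(\min\{1,\sqrt{k/\tau}\}\big).$$

For one-time queries, rounding gives error $\tilde O(\sqrt{k/n})$ at tolerance $1$ in both classes. For standing queries, a small constant error needs tolerance about $\sqrt k$ in one class and about $k$ in the other.

## 6 Related Work

The closest work is that of Marchant and Rubinstein [5], from which we take the growing dataset, the adaptive schedule and the two notions of accuracy. Their transfer theorems extend those of [1–3] and cover arbitrary private mechanisms. Ours needs the merging structure and in return removes the additive privacy term.

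Gribelyuk et al. [4] answer $k$ one-time statistical queries with error $\tilde O(1/\sqrt n+\sqrt k/n)$, using reweighted samples. They do not require responses to follow the empirical mean more closely than the sampling error. Theorem 5.1(c) shows that this requirement changes the optimal rate. Bounding bias by mutual information is due to Russo and Zou [12], and was developed for adaptive queries in [16, 17].

Private continual counting was introduced in [7, 8]. Its error must grow with the horizon [7, 18], unlike the threshold in Corollary 5.2. Jain et al. [19] proved polynomial lower bounds for private continual release by embedding many one-time queries in a single stream. Our lower bound in Theorem 5.3 uses the same principle, but places the embedding in the query because the data are i.i.d.

That forgetting order reduces leakage is the idea behind amplification by shuffling [20]. Choquette-Choo et al. [21] showed that shuffling saves a factor of about $\sqrt{\log n}$ in the noise of the non-adaptive tree mechanism. Shuffling leaves the root sums unchanged, so improving the worst-case privacy parameter in this way cannot give Theorem 4.3. Lemma 3.2 adapts the projection proof of Stam's inequality [9], in the discrete form given by Kontoyiannis, Harremoës and Johnson [10], to posteriors of unordered samples.

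## 7 Conclusion

Keeping statistical queries up to date costs only logarithmic factors in generalization once the tolerance slightly exceeds $\sqrt k$. Slightly below that tolerance, no mechanism generalizes. For low-sensitivity queries, the cost is polynomial throughout the range we study.

Several questions remain. We have not determined how fast the error falls between $\tau_*$ and $L^2\sqrt k$. The dependence on the failure probability in Theorem 3.5 is polynomial, and a logarithmic dependence may be possible. Our lower bounds also do not cover tolerances above $\sqrt n$.

## References

1. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
2. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
3. C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.
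4. E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
5. N. Marchant, B. Rubinstein. Adaptive data analysis for growing data. NeurIPS, 2025. arXiv:2405.13375.
6. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
7. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
8. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
9. A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.
10. I. Kontoyiannis, P. Harremoës, O. Johnson. Entropy and the law of small numbers. IEEE Trans. Inf. Theory, 2005.
11. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
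12. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
13. I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.
14. C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. STOC, 2007.
15. A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
16. V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.
17. G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.
18. K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
19. P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML, 2023.
20. Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. SODA, 2019.
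21. C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. arXiv:2310.15526, 2023.
22. R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constructive Approximation, 2008.

## A Proofs for Section 3

We begin with three elementary facts. The first is the rectangle property of communication protocols.

**Lemma A.1.** *Partition $[n]$ into parts. Suppose each message is generated from earlier messages, fresh randomness and the points of one part, where earlier messages determine that part. Then the parts of the dataset are conditionally independent given the messages released so far.*

*Proof.* The likelihood of a fixed sequence of messages is a product of factors, each involving one part. The prior is also a product. ∎

**Lemma A.2.** *For statistical queries, with probability at least $1-\delta$, for all $j$ and all $s_j\le t<t'\le n$,*
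$$\Big|\sum_{i=t+1}^{t'}\big(q_j(X_i)-q_j(P)\big)\Big|\le\sqrt{\tfrac12(t'-t)\log(2kn^2/\delta)}.$$

*Proof.* Given the history up to the submission of $q_j$, later points are i.i.d. from $P$. Apply Hoeffding's inequality and a union bound. ∎

**Lemma A.3.** *Under $\rho$-zCDP, the densities of Section 3 satisfy $\mathbb E\,r_a^\gamma\le e^{\gamma(\gamma-1)\rho}$ for all $\gamma>1$.*

*Proof.* Fix $x$ and $Y_{[a]}$. Since $Y^J$ is an i.i.d. sequence, Bayes' rule gives $r_a(x)=d\mu/d\nu$. Here $\nu$ is the law of $\Pi'$ given $Y_{[a]}$, and $\mu$ is its law given also $Y_{a+1}=x$.

Both laws are mixtures over the ordering, the other points and a draw $x'\sim P$. In $\mu$ we set $Y_{a+1}=x$, and in $\nu$ we set $Y_{a+1}=x'$. Corresponding components come from datasets differing in at most one point. The functional $\int(d\mu/d\nu)^\gamma d\nu$ is jointly convex, so the zCDP bound for the components also holds for the mixtures. ∎

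### Proof of Lemma 3.2

Let $|J|=2m$, and note that $\Pi_J^-=\Pi_{J_1}^+=\Pi_{J_2}^+$. Every source in this transcript lies in $J_1$, lies in $J_2$ or is disjoint from $J$. By Lemma A.1, $Y^{J_1}$ and $Y^{J_2}$ are conditionally independent given the transcript.

Let $r_i,r^1_a,r^2_a$ be the densities for $J,J_1,J_2$, and put $h_a^s=\mathbb E(r_a^s-1)^2$ for $s=1,2$. Conditional independence gives
$$P(x)^2r_a^1(x)r_{a'}^2(x)=\Pr\big(Y^{J_1}_{a+1}=Y^{J_2}_{a'+1}=x\ \big|\ Y^{J_1}_{[a]},Y^{J_2}_{[a']},\Pi_J^-\big).$$
The right side has expectation $P(x)^2$. Each density has mean $1$, so
$$\mathbb E\,(r_a^1-1)(r_{a'}^2-1)=0.\tag{2}$$

Generate $Y^J$ by interleaving $Y^{J_1}$ and $Y^{J_2}$ according to an independent uniform arrangement of $m$ labels 1 and $m$ labels 2. Let $A_i$ count the 1s among the first $i$ labels. Given those labels, the next label is 1 with probability $w_i=(m-A_i)/(2m-i)$.

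Given the first $i$ labels, $Y^J_{[i]}$ and the transcript, the density of $Y^J_{i+1}$ is
$$w_ir^1_{A_i}+(1-w_i)r^2_{i-A_i},$$
where a term of weight zero is omitted. The density $r_i$ is a conditional expectation of this one. Jensen's inequality and (2) therefore give
$$\mathbb E(r_i-1)^2\le\mathbb E\big[w_i^2h^1_{A_i}+(1-w_i)^2h^2_{i-A_i}\big].$$

Sum over $i$. The coefficient of $h_a^1$ is
$$\sum_i\mathbb E\big[w_i^2\mathbf 1\{A_i=a\}\big]=\sum_i\mathbb E\big[w_i\mathbf 1\{A_i=a,\ A_{i+1}=a+1\}\big]=\mathbb E[v/T],$$
where $v=m-a$ and $T$ is the position of the $v$-th label 1 when the labels are read from the end.

Suppose $v\ge2$. Given $T$, the last $T-1$ labels are a uniform arrangement containing $v-1$ ones. Hence $\mathbb E[(v-1)/(T-1)]$ is the probability that the last label is 1, which is $1/2$. It follows that
$$\mathbb E[v/T]\le\frac{v}{2(v-1)}\le\frac12+\frac1v.$$
The final bound is trivial for $v=1$, and by symmetry it also applies to the coefficient of $h_a^2$.

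Lemma A.3 gives $h_a^s\le e^{2\rho}\le K$. Since $\sum_{v\le m}1/v\le L$, the terms $1/v$ contribute at most $2KL$ in total. ∎

### Proof of Lemma 3.3

Every message in $\Pi_J^+$ has a source contained in $J$ or disjoint from $J$. For messages after $\Pi_J^-$, the source is $J$ itself or disjoint from $J$. By Lemma A.1, a message with a disjoint source is independent of $Y^J$ given earlier messages. The chain rule and the capacity bound give
$$\mathrm I(Y^J;\Pi_J^+\mid\Pi_J^-)\le b.\tag{3}$$

Let $r_a$ and $r_a'$ be the densities for $\Pi_J^-$ and $\Pi_J^+$. The first is a conditional expectation of the second, so
$$\Phi_J(\Pi_J^+)-\Phi_J(\Pi_J^-)=\sum_a\mathbb E(r_a'-r_a)^2.$$

Put $\phi(u,v)=u\log(u/v)-u+v\ge0$. Taylor's theorem in $u$ gives $(u-v)^2\le2\max(u,v)\phi(u,v)$. Consequently
$$(u-v)^2\le2K\phi(u,v)+u^2\mathbf 1\{u>K\}+v^2\mathbf 1\{v>K\}.$$
Apply this with $u=r_a'$ and $v=r_a$. By the chain rule, $\sum_a\mathbb E\,\phi(r_a',r_a)$ is the left side of (3). The first term therefore contributes at most $2Kb$.

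For the other terms, take $\lambda=\sqrt{\log n/\rho}$. By Lemma A.3, each has expectation at most
$$K^{-\lambda}e^{(\lambda+2)(\lambda+1)\rho}=e^{2\rho}/n\le K/n.$$
There are at most $2n$ such terms, so they contribute at most $2K$. ∎

### Proof of Theorem 3.5

For a dyadic interval $J$, let $D_J$ be the maximum of $|\sum_{i\in J}(q_j(X_i)-q_j(P))|$ over the queries submitted in the rounds covered by $\Pi_J^+$. Set $D_J=0$ if there are none. This is a function of $(Y^J,\Pi_J^+)$.

For a fixed query, Hoeffding's lemma shows that the centered sum $S$ satisfies $\mathbb Ee^{\lambda S}\le e^{\lambda^2|J|/8}$. Averaging over $\lambda\sim\mathcal N(0,2/|J|)$ gives $\mathbb Ee^{S^2/|J|}\le\sqrt2$. Thus $\mathbb Ee^{D_J^2/|J|}\le2k$ under the product of the marginals of $Y^J$ and $\Pi_J^+$. The Donsker–Varadhan inequality and Corollary 3.4 yield
$$\mathbb E D_J^2\le|J|(\Lambda+\log2k)\le2|J|\Lambda.$$

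Let $G=\sum_JD_J^2/\max J$. Within one level, $\sum_J|J|/\max J$ is a harmonic sum bounded by $L$. Hence $\mathbb EG\le2L^2\Lambda$, and $G\le4L^2\Lambda/\delta$ with probability at least $1-\delta/2$.

If $J\in\mathcal D(s_j)$, then round $s_j$ is covered by $\Pi_J^+$. By Cauchy–Schwarz, for every $j$,
$$\Big|\sum_{i\le s_j}\big(q_j(X_i)-q_j(P)\big)\Big|\le\sum_{J\in\mathcal D(s_j)}D_J\le\sqrt{Ls_jG}.$$
Lemma A.2, with failure probability $\delta/2$, handles the points after $s_j$. So with probability at least $1-\delta$, for all $j$ and $t\ge s_j$,
$$|q_j(X_{[t]})-q_j(P)|\le\sqrt{\frac{4L^3\Lambda}{\delta t}}+\sqrt{\frac{\log(4n^3/\delta)}{2t}}\le CL^2\sqrt{\frac{K(b+L)}{\delta t}}.$$
Adding the snapshot error completes the proof. ∎

## B Proofs for Section 4

### Proof of Lemma 4.2

Each interval is the source of at most $k$ messages. Each message adds Gaussian noise to a number in $[0,n]$, so its channel has capacity at most $\frac12\log(1+n^2/(4\sigma^2))\le L$.

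Fix $\gamma>1$ and two datasets differing at index $i$. Under the second dataset, the conditional $\gamma$-th moment of a message's likelihood ratio is $1$ if the source omits $i$. Otherwise it is at most $\theta=e^{\gamma(\gamma-1)/(2\sigma^2)}$. The $\gamma$-th power of the running likelihood ratio, divided by $\theta$ for each message of the latter kind, is therefore a supermartingale. Every run has at most $kL$ such messages, which proves the zCDP claim.

Finally, sample the noise for all pairs $(j,J)$ in advance. For fixed $(j,t)$, the total noise is Gaussian with variance at most $L\sigma^2$. A union bound over $kn$ pairs gives the stated snapshot accuracy, since clipping cannot increase the error. ∎

### Proof of Theorem 4.3

The tolerance follows from Lemma 4.2 with $\beta=0.01$. We have $b=kL$ and $\rho=1/(2L)$, so $K\le e^3$. Apply Theorem 3.5 with both failure probabilities equal to $\beta/2$. The snapshot error is at most $C\sqrt{kL^4/\beta}/t$, which is absorbed in the stated bound. ∎

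## C Proofs for Section 5

### C.1 Proof of Theorem 5.1(a)

We use the restricted isometry property of random sign matrices [22, Theorem 5.2], in the following form. There is an absolute constant $C_0$ such that, if $1\le d\le N/4$ and $k'\ge C_0d\log(N/d)$, some $A\in\{\pm1\}^{k'\times N}$ satisfies
$$\|Av\|_2\ge\tfrac12\sqrt{k'}\,\|v\|_2$$
for all $v$ with at most $2d$ nonzero entries.

Let $N=8n$ and $k'=k-1$, and let $d$ be the least power of two with $d\ge1024\tau^2$. Then $d\le\varepsilon k/\log(n/k)$, where $\varepsilon=2048c^2$. Since $\log(n/k)\ge1$, for small $c$ we have
$$d\log(N/d)\le\varepsilon k\big(2+\log(8/\varepsilon)\big)\le k'/C_0.$$
So such a matrix $A$ exists, and $d$ divides $n/2$.

Let $P$ be uniform on $[N]$. In round $n/2$, submit $q_j(x)=(1+A_{jx})/2$ for $j\le k'$. Divide the later arrivals into windows of length $d$, and suppose all responses are within tolerance.

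Let $h$ be the histogram of a window. Subtracting the reported totals at its endpoints gives each coordinate of $Ah$ to within $4\tau$. Choose any histogram $\hat h$ of $d$ points consistent with these estimates. Then $\|A(h-\hat h)\|_2\le8\tau\sqrt{k'}$, so
$$\|h-\hat h\|_2^2\le256\tau^2\le d/4.$$
As $h$ is integer-valued, at most $d/4$ points of the window lie outside the support of $\hat h$.

In round $n$, submit the indicator of the union of these supports. Its population value is at most $(n/2)/N=1/16$, and its snapshot value is at least $3/8$. With probability at least $0.99$, the response therefore has error at least $5/16-\tau/n>1/4$. ∎

### C.2 Proof of Theorem 5.1(b)

We first show how to track a running total with a constant amount of entropy per $\tau^2$ arrivals.

**Lemma C.1.** *Let $\tau\ge1$ and $m\le n$. There is a deterministic online algorithm that reads $z_1,\dots,z_m\in[0,1]$ and emits messages that determine the current total to within $\tau/2$. If the inputs are i.i.d., its messages have joint entropy at most $C(m/\tau^2+L)$.*

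*Proof.* Let $w$ be the power of two in $(\tau^2/2,\tau^2]$, and put $\delta_\ell=2^{-\ell/4}\tau/40$.

At level $0$, after every $w$ inputs, emit the total rounded to the nearest multiple of $\delta_0$. At level $\ell=1,\dots,\log_2w$, divide the inputs into consecutive intervals of length $w2^{-\ell}$. When an interval with sum $S$ ends, repeat that level's previous message if it is within $3\delta_\ell$ of $S$. Otherwise, and for the first interval, *reset*: emit the multiple of $\delta_\ell$ nearest to $S$.

A prefix consists of whole blocks of length $w$ and at most one interval from each further level. Its sum is therefore known to within $\delta_0/2+3\sum_{\ell\ge1}\delta_\ell<\tau/2$.

To bound the entropy, we use the inequality
$$\mathrm H(V)\le3\sqrt{\mathbb E|V|}\qquad\text{for integer-valued }V.\tag{4}$$
Indeed, comparison with the geometric law shows that a nonnegative integer variable of mean $u$ has entropy at most $\log(1+u)+u\log(1+1/u)\le2\sqrt u$. A signed integer $V$ can be encoded by a nonnegative integer at most $2|V|$.

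At level $0$, each increment of the emitted value, measured in units of $\delta_0$, is within $O(1+\sqrt w/\delta_0)=O(1)$ of a fixed integer in expectation. By (4), this level contributes $O(m/w)$.

Fix $\ell\ge1$. Let $S_1,\dots,S_N$ be its interval sums, where $N\le2^\ell m/w$. Let $\mu$ be their common mean and put $\xi_i=|S_i-\mu|/\delta_\ell$. Hoeffding's inequality gives $\mathbb E\xi_i^{12}\le C2^{-3\ell}$. The first message has entropy $O(1)$ by (4).

For $i\ge2$, set $V_i=0$ if there is no reset. Otherwise let $V_i$ be a positive integer encoding the offset of the message from the grid point nearest $\mu$. This offset is at most $\xi_i+1$ grid steps, so we can arrange $V_i\le2\xi_i+3$.

If $i$ is a reset and $i'$ is the preceding reset, then $3<\xi_i+\xi_{i'}+1/2$. Thus $\max(\xi_i,\xi_{i'})>1$, and $V_i\le5(\xi_i^{12}+\xi_{i'}^{12})$. Each index serves as $i'$ at most once, so $\sum_i\mathbb EV_i\le CN2^{-3\ell}$.

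By (4) and Cauchy–Schwarz, level $\ell$ has entropy at most
$$C+CN2^{-3\ell/2}\le C+C2^{-\ell/2}m/w.$$
At most $L$ levels emit anything. Summing over them proves the lemma. ∎

**The mechanism.** Let $B$ be the largest power of two at most $\sqrt{n/k}$. The hypotheses imply $\log B\ge c\log(n/k)$. Divide $[n]$ into $B$ equal *segments*.

For query $q_j$, cut $[n]$ at the segment boundaries and at $s_j$, obtaining at most $B+1$ pieces. Once the query has been submitted and a piece is complete, emit the sum of $q_j$ over that piece, rounded to the nearest multiple of $1/(B+1)$. On each piece after $s_j$, also run a fresh copy of the algorithm of Lemma C.1.

To respond in round $t$, add the rounded sums of the complete pieces to the estimate for the current piece, divide by $t$ and clip. The total is wrong by at most $1/2+\tau/2\le\tau$.

**Entropy.** Let $O_j$ be the list of all messages for query $j$. The pair $(q_j,s_j)$ is determined by $O_1,\dots,O_{j-1}$. Given this pair alone, the points after $s_j$ are i.i.d. Each rounded sum has entropy $O(L)$, so
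$$\mathrm H(\Pi)\le\sum_j\mathrm H(O_j\mid q_j,s_j)\le Ck(n/\tau^2+BL)\le n\kappa,\qquad\kappa:=C(1+k/\tau^2).$$

**The posterior mean.** Each message reads one segment, so Lemma A.1 applies. Let $r_a$ be the posterior density, relative to $P$ and given $\Pi$, of a uniformly chosen point of segment $a$. As in (2), $\mathbb Er_a=1$ and $\mathbb Er_ar_{a'}=1$ for $a\ne a'$. By convexity and the independence of the data,
$$\frac1B\sum_a\mathbb E\,r_a\log r_a\le\frac1n\sum_i\mathrm I(X_i;\Pi)\le\frac{\mathrm H(\Pi)}n\le\kappa.$$

Put $T=\sqrt B$ and define
$$\bar r=\frac1B\sum_ar_a,\qquad\tilde r=\frac1B\sum_a\min(r_a,T),\qquad\eta=\mathbb E(\bar r-\tilde r)\le1.$$
The inequality $(r-T)_+\le(r\log r+1)/\log T$ gives $\eta\le(\kappa+1)/\log T$. Also $\mathbb E\tilde r=1-\eta$ and $\mathbb E\tilde r^2\le T/B+1$. Therefore
$$\mathbb E|\bar r-1|\le\eta+\sqrt{T/B+2\eta}\le C\sqrt{\kappa/\log B}.\tag{5}$$

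**Accuracy.** Recompute $\bar r$ after each message. Each $\bar r(x)$ is then a martingale, so $\sum_xP(x)|\bar r(x)-1|$ is a submartingale. By (5) and Doob's inequality, with probability at least $0.999$ it never exceeds $C\sqrt{\kappa/\log B}$. On this event, whenever a query $q_j$ is submitted, the posterior mean of $q_j(X_{[n]})$ is within that distance of $q_j(P)$.

Under the posterior at submission, $q_j(X_{[n]})$ is an average of $B$ independent variables in $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $0.999$ all $k$ of these averages lie within $C\sqrt{L/B}$ of their posterior means.

To pass from $X_{[n]}$ to $X_{[t]}$ for $t\ge s_j\ge n/2$, subtract the points after $t$ using Lemma A.2 with $\delta=0.001$. With probability at least $0.99$, every response has error at most
$$C\Big(\sqrt{\kappa/\log B}+\sqrt{L/B}+\sqrt{L/n}+\tau/n\Big).$$
Since $L\le C(n/k)^{1/4}$ and $\tau\le\sqrt n$, the last three terms are $O(1/\sqrt{\log(n/k)})$. This proves (b). ∎

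### C.3 Proofs of Theorems 5.1(c) and 5.3

Both lower bounds use the same construction. Let $M\le n/2$ be a power of two, and let $W\in\{\pm1\}^{M\times M}$ be a Hadamard matrix. Let $\xi_1,\dots,\xi_{n/2}$ be independent uniform signs. Independently, take cells $z_1,\dots,z_{n/2}\in[M]$ that are either i.i.d. uniform, or fixed with each cell used equally often. Define
$$g_z=\sum_{i:z_i=z}\xi_i,\qquad u=Wg.$$

**Lemma C.2.** *Let $\tau\le\sqrt n/32$. There is a map from $\varepsilon\in\{\pm1\}^M$ to $f\in[-1,1]^M$ such that, with probability at least $1/16$, the following holds. Whenever $\varepsilon_a=\operatorname{sign}(u_a)$ for all $a$ with $|u_a|>2\tau$, we have*
$$\langle f,g\rangle\ge2^{-14}\sqrt{Mn}.$$

*Proof.* Each $u_a$ is a sum of $n/2$ independent uniform signs. Khintchine's inequality gives $\mathbb E\|u\|_1\ge M\sqrt n/2$, and Cauchy–Schwarz gives $\mathbb E\|u\|_1^2\le M^2n/2$. By the Paley–Zygmund inequality, $\|u\|_1\ge M\sqrt n/4$ with probability at least $1/8$.

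With $\nu=n/(2M)\ge1$, we have $\mathbb Eg_z^4\le3\nu^2+\nu\le4\nu^2$. By Markov's inequality, $\|g\|_4^4\le16n^2/M$ with probability at least $15/16$. Both events hold with probability at least $1/16$, and we assume that they do.

Let $v=W^{\mathsf T}\varepsilon/\sqrt M$, so that $\|v\|_2^2=M$. Since $\varepsilon_au_a\ge|u_a|-4\tau$,
$$\langle v,g\rangle=\langle\varepsilon,u\rangle/\sqrt M\ge\sqrt{Mn}/8.$$
The set $S=\{z:|v_z|>2^{10}\}$ has size at most $2^{-20}M$. By Hölder's inequality, its contribution to $\langle v,g\rangle$ is at most
$$\|v\|_2|S|^{1/4}\|g\|_4\le\sqrt{Mn}/16.$$
Take $f_z=2^{-10}v_z$ outside $S$ and $f_z=0$ on $S$. ∎

**Proof of Theorem 5.1(c).** The upper bound follows from Theorem 4.3.

For the lower bound, let $M$ be the largest power of two at most $\min\{k-1,n/2\}$, so that $M\ge k/4$. Let $X_i=(z_i,\xi_i)$ be uniform on $[M]\times\{\pm1\}$. In round $n/2$, submit $q_a(z,\xi)=(1+W_{az}\xi)/2$ for each $a\in[M]$. Responses within tolerance determine each $u_a$ to within $2\tau$.

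Let $\varepsilon$ be the signs of these estimates, and obtain $f$ from Lemma C.2. In the same round, submit $q(z,\xi)=(1+f_z\xi)/2$. Its population value is $1/2$, and its snapshot value is $1/2+\langle f,g\rangle/n$. With probability at least $1/16-0.01>0.01$, the response has error at least
$$\frac{2^{-14}\sqrt{Mn}-2\tau}{n}\ge2^{-15}\sqrt{M/n}.\qquad∎$$

**Proof of Theorem 5.3.** *Lower bound.* Let the data be uniform signs $X_i=\xi_i$, and use fixed, equally frequent cells $z_i$. Put $p=\lceil3\tau\rceil$. Between rounds $n/2$ and $n$ there are $\lfloor n/(4p)\rfloor\ge n/(32\tau)$ consecutive windows of $2p$ steps. Let $M$ be the largest power of two at most
$$\min\{n/2,\ (k-1)\lfloor n/(4p)\rfloor\}.$$
Then $M/n\ge c\min\{1,k/\tau\}$.

Submit $k-1$ queries in round $n/2$, assigning to each $a\in[M]$ its own pair of a query and a window. In that window, define the query's total by
$$t\,q(X_{[t]})=\frac t2+\frac12\operatorname{clip}_{[-\psi(t),\psi(t)]}(u_a),$$
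where $\psi(t)$ is the distance from $t$ to the nearer endpoint of the window. Outside its assigned windows, the query's total is $t/2$.

These totals lie in $[0,t]$. Replacing a point changes $u_a$ by at most $2$. Appending a point within a window leaves $u_a$ unchanged and changes $\psi$ by $1$, and $\psi$ vanishes at the endpoints. Hence these are low-sensitivity queries.

At the midpoint of the window, $\psi=p>2\tau$. A response within tolerance therefore reveals $\operatorname{sign}(u_a)$ whenever $|u_a|>2\tau$. Obtain $f$ from Lemma C.2. In round $n$, submit the low-sensitivity query with total
$$\frac t2+\frac12\sum_{i\le\min(t,n/2)}f_{z_i}x_i.$$
Its population value is $1/2$. With probability more than $0.01$, its response has error at least
$$\frac{2^{-15}\sqrt{Mn}-\tau}{n}\ge2^{-16}\sqrt{M/n}.$$

*Upper bound.* At submission, and every $\lceil\tau/2\rceil$ rounds afterwards, emit the query's total rounded to the nearest multiple of $\tau$. Respond with the latest message divided by $t$, clipped to $[0,1]$. Rounding and staleness each contribute at most $\tau/2$ to the error in the total, so the mechanism has tolerance $\tau$.

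A query's first message has at most $n+2$ possible values. It is followed by at most $n/\tau$ further messages. Consecutive messages differ by at most $2\tau$, so each further message has at most five possibilities. For a deterministic analyst, the number of possible transcripts is therefore at most
$$\big((n+2)5^{n/\tau}\big)^k\le e^{Ckn/\tau},$$
where we used $\tau\le\sqrt n$.

As in [6], apply McDiarmid's inequality to every round $t\ge n/2$ and every query occurring in any of these transcripts. A union bound shows that, with probability at least $0.99$,
$$|q_j(X_{[t]})-q_j(P^t)|\le C\sqrt{k/\tau}\qquad\text{for all }j\text{ and }t\ge s_j.$$
The snapshot error adds at most $2\tau/n\le2\sqrt{k/\tau}$, and clipping ensures that the error never exceeds $1$. ∎
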